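\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Bin}{Bin}

\title{On the Optimality of a Convex Hinge Loss\\ for Top-$k$ Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample is top-$k$ separable if some linear scorer ranks every true label among its first $k$. Yang and Koyejo showed that minimizing either of two nonconvex hinge losses recovers such a scorer, while minimizing cross entropy may not. We determine how much of this guarantee is available in polynomial time. Suppose the separator has scale-free margin $\gamma$, and the learner returns a linear scorer with an intercept, which is allowed $\ell$ guesses. If $\ell\gamma\ge k-1$, a convex hinge loss that is not top-$k$ calibrated gives accuracy $1$. In general, minimizing this loss and then discarding random labels gives accuracy
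\[
\max_{0\le\alpha\le1}\ \alpha\Pr\big[\Bin(\lceil (k-1)/\gamma\rceil-1,\alpha)<\ell\big].
\]
We prove that beating this value by any constant is $\NP$-hard under randomized reductions, for all $k\ge2$, $\ell$ and $\gamma$. For $k=\ell=2$, the best attainable accuracy thus drops from $1$ to $2/(3\sqrt3)\approx0.385$ as soon as $\gamma<1/2$. Without a margin, top-$2$ separable data remain hard to fit even with polynomially many guesses.
\end{abstract}

\section{Introduction}

Suppose we are promised that some linear model, given $k$ guesses, is right on every example in a dataset. For $k=1$, linear programming finds such a model. For $k\ge2$, up to $k-1$ wrong labels may outscore the true one on each example. We are not told which ones, and the set of solutions is no longer convex.

Yang and Koyejo~\cite[Section 5]{YK} studied this setting through surrogate losses. They proved that the hinge losses $\psi_1$ and $\psi_5$ are consistent over linear models on top-$k$ separable data, and that cross entropy is not when $k=2$. Both consistent losses are nonconvex, so their result does not supply an algorithm. They also introduced a convex relaxation $\psi_4$ and showed that it is not top-$k$ calibrated. It is natural to ask whether another loss, or a method of another kind, can make their guarantee efficient, perhaps with the help of a margin or of extra guesses. We answer this exactly, and the optimal method turns out to be built on $\psi_4$.

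\paragraph{Main Contributions.} All lower bounds assume $\NP\ne\RP$ and concern algorithms that return a linear scorer.
\begin{itemize}
\item We show that minimizing $\psi_4$ on top-$k$ separable data with margin $\gamma$ gives zero top-$\lceil(k-1)/\gamma\rceil$ error. A rounding step gives an explicit accuracy for every shorter list (Theorem~\ref{thm:alg}).
\item Our main result is that no polynomial-time algorithm improves this accuracy, for any $k\ge2$, $\ell$ and $\gamma$ (Theorem~\ref{thm:main}). In particular, zero top-$\ell$ error is attainable if and only if $\ell\gamma\ge k-1$.
\item We deduce that without a margin, even $1\%$ top-$\ell$ accuracy is out of reach on top-$2$ separable data, for every fixed $\ell$. It is also hard to minimize $\psi_1$ or $\psi_5$ appreciably better than the zero matrix does (Corollary~\ref{cor:nomargin}).
\item We extend the hardness without a margin to lists whose length is a power of the input size (Theorem~\ref{thm:poly}).
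\end{itemize}

\subsection{Notation}

The labels are $[M]=\{1,\dots,M\}$. For $s\in\R^M$, $s_{[j]}$ is the $j$th largest entry and $s_{\setminus y}$ is $s$ with entry $y$ deleted. As in~\cite{YK}, ties count against the scorer: $\err_\ell(s,y)=1$ if at least $\ell$ labels $a\ne y$ have $s_a\ge s_y$, and $\err_\ell(s,y)=0$ otherwise. A \emph{sample} is a finite list of examples $(x,y)\in\mathbb{Q}^d\times[M]$, with $M$ given in unary. For $W\in\R^{M\times d}$, $\acc_\ell(W)$ is the mean of $1-\err_\ell(Wx,y)$ over the sample or distribution at hand. The losses we use from~\cite{YK} are
\begin{gather*}
\psi_1^k(s,y)=\big(1+(s_{\setminus y})_{[k]}-s_y\big)_+,\qquad
\psi_5^k(s,y)=\big(1+s_{[k+1]}-s_y\big)_+,\\
\psi_4^k(s,y)=\Big(1+\frac1k\sum_{i=1}^k(s_{\setminus y})_{[i]}-s_y\Big)_+ .
\end{gather*}
Finally, $\Bin(g,\alpha)$ is a binomial variable with $g$ trials and success probability $\alpha$.

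\subsection{Related Work}

Convex top-$k$ hinge losses were proposed by Lapin et al.~\cite{Lapin}, following Usunier et al.~\cite{Usunier}. Yang and Koyejo~\cite{YK} showed that they are not calibrated, and Finocchiaro et al.~\cite{FFGT} later constructed a calibrated convex polyhedral loss. Calibration concerns unrestricted scorers. Consistency within a restricted class was studied for $k=1$ by Long and Servedio~\cite{LS}. The top-$k$ bounds of Cortes et al.~\cite{Cortes} for restricted classes contain minimizability gaps, which need not vanish for linear models. The list Perceptron of Moran et al.~\cite{Moran} assumes top-$1$ separability. In noisy binary classification, Ben-David et al.~\cite{BLSS} showed that the hinge loss is essentially the best convex loss. Our comparison is with all polynomial-time algorithms.

For $M=3$, a class is ranked last exactly on an intersection of two halfspaces. The bare hardness of finding a top-$2$ separator is therefore implicit in Blum and Rivest~\cite{BR}. The closest earlier result is that of Khot and Saket~\cite{KS}: intersections of two halfspaces cannot be weakly learned by any function of a constant number of halfspaces. Ghoshal and Saket~\cite{GS} strengthened this to two-term DNFs. These results concern a binary label, and they neither treat longer lists nor locate a margin threshold. Hardness results for a single halfspace~\cite{BEL,GR} require noise, whereas our instances are perfectly separable. Our threshold resembles the one for $(2+\varepsilon)$-SAT~\cite{AGH}.

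Our reductions adapt several known ideas. Large noise that is invisible to the intended solution appears in dictatorship tests such as that of~\cite{BGS}. Random scales appear in hardness proofs for ordering problems~\cite{GMR}. Lemma~\ref{lem:hash} uses hashing to keep a short list of candidate solutions apart, as do Marx~\cite{Marx} and Lin and Zheng~\cite{LZ}, and is a PCP-free gap statement in the spirit of Barto and Kozik~\cite{BK}. We claim no novelty for that technique. Our main new tool is Lemma~\ref{lem:transfer}.

\section{Top-$k$ separability}

\subsection{A scale-free margin}

The top-$k$ error is unchanged when the scores of an example are shifted or multiplied by a positive number. We use a margin with the same invariances.

\begin{definition}[$(k,\gamma)$-separability]
Let $k<M$ and $0\le\gamma<1$. A matrix $W$ \emph{$(k,\gamma)$-separates} an example $(x,y)$ if $s=Wx$ satisfies
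\[
s_y-s_{[k+1]}>\gamma\,(s_{[1]}-s_{[k+1]}).
\]
A sample is \emph{$(k,\gamma)$-separable} if one $W$ does this for all its examples. The sample \emph{has an intercept} if the first coordinate of every $x$ is positive.
\end{definition}

The case $\gamma=0$ is the top-$k$ separability of~\cite{YK}. If the scores lie in $[0,1]$, the usual additive margin condition $s_y-s_{[k+1]}>\gamma$ implies ours. Prepending a constant feature provides an intercept and preserves separability.

We state our results for samples. Lower bounds then hold for distributions as well, and upper bounds carry over by the following standard fact.

\begin{lemma}\label{lem:vc}
Given $\mathrm{poly}(M,d,1/\varepsilon)$ independent examples from any distribution, with probability at least $9/10$ the empirical and true values of $\acc_\ell(W)$ differ by at most $\varepsilon$ for all $W$.
\end{lemma}
\begin{proof}
The errors on $\nu$ examples are determined by the signs of at most $\nu M$ linear forms in $W$. These have at most $(2\nu M+1)^{Md}$ sign patterns. The Vapnik--Chervonenkis inequality~\cite{VC} bounds the failure probability by $4(4\nu M+1)^{Md}e^{-\nu\varepsilon^2/8}$.
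\end{proof}

\subsection{What the convex hinge loss achieves}

For $k\ge2$ and $0<\gamma<1$, define
\[
g=\Big\lceil\frac{k-1}{\gamma}\Big\rceil-1,\qquad
A(\ell,h)=\max_{0\le\alpha\le1}\alpha\Pr[\Bin(h,\alpha)<\ell].
\]
Note that $k-1\le g<(k-1)/\gamma\le g+1$. For all $\alpha$ we have
\begin{equation}\label{eq:bin}
\alpha\Pr[\Bin(h,\alpha)<\ell]=\sum_{i=1}^{\ell}\frac{i}{h+1}\Pr[\Bin(h+1,\alpha)=i]\le\frac{\ell}{h+1}.
\end{equation}
Hence $A(\ell,g)=1$ if and only if $\ell\ge g+1$, that is, $\ell\gamma\ge k-1$.

\begin{theorem}\label{thm:alg}
Consider a $(k,\gamma)$-separable sample with $k\ge2$ and $0<\gamma<1$.
\begin{enumerate}
\item A matrix with $\acc_{g+1}(W)=1$ can be found in polynomial time. If $M\ge g+2$, every minimizer of the empirical $\psi_4^{g+1}$ risk is such a matrix.
\item If the sample has an intercept, then for every $\ell$ and rational $\alpha\in[0,1]$, a matrix with $\acc_\ell(W)\ge\alpha\Pr[\Bin(g,\alpha)<\ell]$ can be found in deterministic polynomial time.
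\end{enumerate}
\end{theorem}
\begin{proof}
1. If $M\le g+1$, take $W=0$. Otherwise, let $s$ be the separator's scores on an example, and put $t=s_{[k+1]}$. At most $k$ entries exceed $t$, and $s_y$ is one of them. So the average of any $g+1$ entries of $s_{\setminus y}$ is at most
\[
t+\frac{k-1}{g+1}(s_{[1]}-t)\le t+\gamma(s_{[1]}-t)<s_y .
\]
A large multiple of the separator therefore has zero $\psi_4^{g+1}$ risk, and so does every minimizer. Zero loss implies that at most $g$ labels $a\neq y$ have $s_a\ge s_y$. The minimization is a linear program of polynomial size, because the sum of the $g+1$ largest entries of a vector $v$ equals $\min_{c\in\R}\{(g+1)c+\sum_a(v_a-c)_+\}$.

2. Start from the matrix in part 1, and keep each label independently with probability $\alpha$. Lower the first weight of each discarded label until, on every example, all discarded labels score below all kept ones. An example is now correct if $y$ is kept and fewer than $\ell$ of the at most $g$ labels that tied or beat it are kept. This has probability at least $\alpha\Pr[\Bin(g,\alpha)<\ell]$. Given any partial choice of labels, the probability of this event is an explicit binomial sum, so the method of conditional expectations removes the randomness.
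\end{proof}

\section{Optimality of the convex hinge loss}

The rounding step gives up on some classes entirely, and one might expect a better method to exist. The next theorem shows that none does.

\begin{theorem}\label{thm:main}
Fix integers $k\ge2$ and $\ell\ge1$, and reals $0<\gamma<1$ and $\varepsilon>0$. There are a constant $M$ and a randomized polynomial-time map from 3-CNF formulas to samples with $M$ labels and an intercept, such that:
\begin{enumerate}
\item If the formula is satisfiable, the sample is $(k,\gamma)$-separable.
\item Otherwise, with probability at least $2/3$, every $W$ has $\acc_\ell(W)\le A(\ell,g)+\varepsilon$.
\end{enumerate}
Hence, unless $\NP=\RP$, no randomized polynomial-time algorithm finds $W$ with $\acc_\ell(W)>A(\ell,g)+\varepsilon$ on all $(k,\gamma)$-separable samples with an intercept.
\end{theorem}

The last sentence follows by running the algorithm on the sample and checking the accuracy of its output. This would put $\NP$ in $\mathsf{BPP}$, which implies $\NP=\RP$. Table~\ref{tab} lists some values of the optimum.

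\begin{table}[h]
\centering
\caption{The best top-$2$ accuracy that can be guaranteed in polynomial time by a linear scorer on $(2,\gamma)$-separable samples with an intercept.}\label{tab}
\vspace{0.2cm}
\begin{tabular}{lcccc}
\toprule
Margin $\gamma$ & $[1/2,1)$ & $[1/3,1/2)$ & $[1/4,1/3)$ & $[1/5,1/4)$\\
\midrule
Fraction $\alpha$ of labels kept & $1$ & $1/\sqrt3$ & $(1+\sqrt{33})/16$ & $1/3$\\
Accuracy $A(2,g)$ & $1$ & $0.385$ & $0.260$ & $0.198$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{From tests to examples}

Two things make the lower bound difficult. Each class has its own weight vector, and a scorer of low accuracy may treat most classes arbitrarily. We first reduce to a simpler problem, in which the true label has score $1$ and all competing scores are computed from a single vector $p$.

\begin{definition}[Test]
A \emph{test} $\tau$ consists of affine functions on $\R^D$ with rational coefficients: \emph{rivals} $v_1,\dots,v_G$ and \emph{guards} $u_1,\dots,u_R$. A point $p\in\R^D$
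\begin{itemize}
\item \emph{$(k,\Lambda)$-obeys} $\tau$ if all $u_i(p)\le0$, all $v_j(p)\le\Lambda$, and at most $k-1$ of the $v_j(p)$ are positive;
\item \emph{$(h,\kappa)$-passes} $\tau$ if all $u_i(p)<1+\kappa$, and fewer than $h$ of the $v_j(p)$ are at least $1+\kappa$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:transfer}
Let $\mathcal T$ be a finitely supported distribution on tests with $D$ variables, $G$ rivals and $R$ guards. Suppose every function has coefficient vector, including the constant term, of $1$-norm at most an integer $B\ge1$. Let $h\le G$, $\ell$ and $J$ be positive integers, and let $\kappa\in(0,1]$ be a fixed rational. There is a distribution $P$ on examples with an intercept, with $M=\mathrm{poly}(G,R,\ell,J)$ labels and $M>\max\{G+1,\ell\}$, such that:
\begin{enumerate}
\item Let $k\le G+1$, $\Lambda\ge1$ and $0\le\gamma<1/\Lambda$. If some $p^*\in\{0,1\}^D$ $(k,\Lambda)$-obeys every test of $\mathcal T$, then one matrix $(k,\gamma)$-separates every example in the support of $P$.
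\item Under $P$, every $W$ satisfies
\[
\acc_\ell(W)\le A(\ell,h)+\sup_{p\in\R^D}\Pr_{\tau\sim\mathcal T}[\,p\text{ $(h,\kappa)$-passes }\tau\,]+\frac5J .
\]
\end{enumerate}
A draw from $P$ is computed from one draw $\tau\sim\mathcal T$, in time polynomial in $D,G,R,\ell,J,\log B$ and the bit length of $\tau$.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

The construction assigns the functions of a test to a random set of labels, on top of a large background input on which the intended scorer ties those labels. We show that, on this set, any scorer behaves like one shared weight vector together with an offset for each label. A random scale then makes most offsets either negligible or decisive. The only freedom left to the scorer is to retain some fraction $\alpha$ of the labels, which is the rounding step of Theorem~\ref{thm:alg}.

\subsection{Obtaining the lower bound}

A \emph{Label Cover} instance is a bipartite graph with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(w,w')$. Its value is the maximum, over assignments of letters to vertices, of the fraction of edges for which $\pi_e$ sends the letter of $w$ to the letter of $w'$. We use the following consequence of the PCP and parallel repetition theorems~\cite{ALMSS,AS,Raz}. For every $\delta>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction that maps satisfiable 3-CNF formulas to instances of value $1$, and unsatisfiable ones to instances of value at most $\delta$.

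\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $\varepsilon<1$ rational and prove the bound with $4\varepsilon$ in place of $\varepsilon$. Choose a rational $\Lambda$ with
\[
1\le\frac g{k-1}<\Lambda<\min\Big\{\frac1\gamma,\frac{4g}{k-1}\Big\},
\]
and define $\kappa\in(0,1)$ by $\Lambda(k-1)/g=1+3\kappa$. Put $t=\varepsilon\kappa^2/(g\Lambda^2)$. Reduce the formula to Label Cover with $\delta=\varepsilon t/4$, and then set $\eta=\min\{t/2,\ \kappa/4,\ 1/(3|\Sigma|)\}$.

\emph{The tests.} There is a variable $p_w(i)$ for every vertex $w$ and letter $i$. Draw a uniform edge $e=(w,w')$. For each $i\in\Sigma$, independently draw a uniform subset $C_i\subseteq[g]$ of size $k-1$. The rivals are
\[
v_j(p)=\Lambda\sum_{i:\,j\in C_i}p_w(i),\qquad j\in[g].
\]
The guards are $2/\eta$ times the following functions, for $i\in\Sigma$ and $w''\in\{w,w'\}$:
\[
-p_{w''}(i),\qquad \pm\Big(\sum_{i'\in\Sigma}p_{w''}(i')-1\Big),\qquad p_w(i)-p_{w'}(\pi_e(i)).
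\]
Apply Lemma~\ref{lem:transfer} with $h=G=g$ and $J=\lceil5/\varepsilon\rceil$, so that $M$ is a constant. Output a sample from $P$ of the size given by Lemma~\ref{lem:vc}.

\emph{Satisfiable formulas.} Let $p^*$ be the indicator vector of an assignment that satisfies all edges. At $p^*$ every guard is nonpositive, $k-1$ rivals equal $\Lambda$, and the others vanish. So $p^*$ $(k,\Lambda)$-obeys every test, and the sample is $(k,\gamma)$-separable.

\emph{Unsatisfiable formulas.} Fix $p$. Call an edge \emph{valid} if all its guards are below $1+\kappa$ at $p$. Tests on other edges are not passed. On a valid edge each function in the last display is below $\eta$, so
\[
\|p_w\|_1,\ \|p_{w'}\|_1\le1+\eta+2\eta|\Sigma|\le2 .
\]
Call a valid edge \emph{heavy} if $\max_ip_w(i)\ge t$.

Few edges are heavy. Give each left vertex $w$ a letter $i_w$ maximizing $p_w$. Give each right vertex $w'$ a uniform letter from $\{i:p_{w'}(i)\ge t/2\}$, or any letter if this set is empty. On a heavy edge the set has at most $4/t$ elements, and it contains $\pi_e(i_w)$ because $t-\eta\ge t/2$. Each heavy edge is thus satisfied with probability at least $t/4$. So the fraction of heavy edges is at most $4\delta/t=\varepsilon$.

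Now fix a valid edge that is not heavy. Then $|p_w(i)|\le t$ for all $i$. Over the choice of the sets $C_i$,
\[
\mathbb E\,v_j(p)\ge(1+3\kappa)(1-\eta)\ge1+2\kappa,\qquad
\operatorname{Var}v_j(p)\le\frac{\Lambda^2}4\sum_ip_w(i)^2\le\Lambda^2t .
\]
By Chebyshev's inequality, all $g$ rivals are at least $1+\kappa$ except with probability $g\Lambda^2t/\kappa^2=\varepsilon$. Hence $p$ passes a random test with probability at most $2\varepsilon$. By Lemmas~\ref{lem:transfer} and~\ref{lem:vc}, with the required probability every $W$ has empirical accuracy at most $A(\ell,g)+4\varepsilon$.
\end{proof}

The hardness does not come from large numbers. In the construction of the appendix, the separator has entries in $\{0,1\}$, and for these tests the features take values in a finite set that depends only on $k,\ell,\gamma,\varepsilon$.

Theorem~\ref{thm:main} also holds for an additive margin. Append $k$ identically zero rivals to each test, keeping $h=g$, and divide each example by $\theta\Lambda$, where $\theta$ is the scale drawn in the appendix. Rescaling changes no prediction. The separator then satisfies $s_{[1]}-s_{[k+1]}\le1$ and $s_y-s_{[k+1]}=1/\Lambda>\gamma$ on every example.

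\section{Separability without a margin}

We now return to the exact setting of~\cite[Section 5]{YK}.

\begin{corollary}\label{cor:nomargin}
Fix $k\ge2$, $\ell\ge1$ and $\varepsilon>0$. For some constant number of labels, it is $\NP$-hard under randomized reductions to distinguish
\begin{enumerate}
\item top-$k$ separable samples from samples on which every $W$ has $\acc_\ell(W)\le\varepsilon$;
\item for $\psi\in\{\psi_1^k,\psi_5^k\}$, samples with minimum empirical $\psi$ risk $0$ from samples with minimum at least $1-\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:bin}, $A(\ell,g)\le\ell\gamma/(k-1)$, so part 1 is Theorem~\ref{thm:main} with $\gamma$ small. For part 2, take $\ell=k$. Both losses are at least $\err_k$, and both vanish at a large multiple of a top-$k$ separator.
\end{proof}

Part 2 is tight, since $W=0$ has risk $1$. Applying Lemma~\ref{lem:transfer} to different tests lets the list grow with the input.

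\begin{theorem}\label{thm:poly}
There is an absolute constant $c>0$ such that the following holds for every $0<\delta<c$. Unless $\NP=\RP$, no randomized polynomial-time algorithm performs either task below, where $N$ is the bit length of the sample.
\begin{enumerate}
\item Given a top-$2$ separable sample, find $W$ with $\acc_{\lfloor N^c\rfloor}(W)\ge1-N^{-\delta}$.
\item Given a top-$\lfloor N^\delta\rfloor$ separable sample, find $W$ with $\acc_{\lfloor N^c\rfloor}(W)\ge N^{-c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

\section{Conclusion}

We found the exact accuracy that an efficiently computed linear scorer can guarantee on top-$k$ separable data, as a function of the margin and the number of guesses. The losses $\psi_1$ and $\psi_5$, which are consistent in this setting, cannot be minimized even approximately. The uncalibrated loss $\psi_4$ attains the optimum after rounding.

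Three questions remain. First, our number of labels is a large constant, and the optimum for small $M$ is open. Second, our hard samples have scores far below $s_{[k+1]}$, and we do not know whether the threshold $\ell\gamma=k-1$ remains sharp when all scores lie in $[0,1]$ and the margin is additive. Third, the lower bound is specific to linear scorers. For $\ell\le g$, guessing $\ell$ random labels among the top $g+1$ of Theorem~\ref{thm:alg} has accuracy $\ell/(g+1)$, and we do not know how far unrestricted predictors can improve on this.

\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Identify an affine function $f$ on $\R^D$ with its coefficient vector in $\R^{D+1}$, so that $f(p)=\ip{(1,p),f}$. Set
\begin{gather*}
m=G+1+\ell(R+1)J,\qquad \sigma=m^2J,\qquad M=\sigma^3J,\\
\Gamma=\lceil6/\kappa\rceil,\qquad H=6MB\Gamma^J,\qquad K=2H\sigma^2J .
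\end{gather*}
An input has the form $x=(1,x_1,\dots,x_M)$, with one block $x_c\in\R^{D+1}$ per label. An example is drawn as follows.
\begin{enumerate}
\item \emph{Background.} Draw a uniform set $S\subseteq[M]$ of size $\sigma$. Draw $z$ and $\xi_c$, for $c\notin S$, independently and uniformly from $[K]^{D+1}$. Put $\bar x_c=z$ for $c\in S$, and $\bar x_c=z-\xi_c$ otherwise.
\item \emph{Test and scale.} Independently draw $\tau\sim\mathcal T$ and a uniform $\theta\in\{\Gamma,\Gamma^2,\dots,\Gamma^J\}$.
\item \emph{Roles.} Draw distinct labels $y,c_1,\dots,c_G\in S$ uniformly. Let $r_y$ be the constant function $1$, and let $r_{c_j}=v_j$. For every other $c\in S$, draw $r_c$ independently and uniformly from the list $(0,u_1,\dots,u_R)$. Put $r_c=0$ for $c\notin S$.
\item Output $(x,y)$, where $x_c=\bar x_c+\theta r_c$.
\end{enumerate}
This takes the stated time. With fair coins, the uniform draws can be simulated to exponentially small error without leaving their supports, which does not affect our reductions.

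\paragraph{Proof of 1.} Use the linear scorer $s_c=\ip{(1,p^*),x_c}$. Subtract $z(p^*)$ from all scores and divide by $\theta$. Then $s_y=1$. Labels outside $S$ have negative scores, and labels that carry a guard or $0$ have nonpositive scores. At most $k-1$ rivals are positive, and none exceeds $\Lambda$. So $s_{[k+1]}\le0$ and $s_{[1]}\le\Lambda$, which gives
\[
s_y-s_{[k+1]}-\gamma(s_{[1]}-s_{[k+1]})\ge(1-\gamma\Lambda)-(1-\gamma)s_{[k+1]}>0 .
\]

\paragraph{Proof of 2.} Fix $W$, and write its scores as $s_a=W_{a0}+\sum_{c\in[M]}\ip{W_{ac},x_c}$. Define the \emph{offset} of label $a$ to be $o_a=W_{a0}+\sum_c\ip{W_{ac},\bar x_c}$. It depends only on the background.

\emph{Step 1: the offsets dominate the unintended weights.} For $a\ne b$, let
\[
\Delta_{ab}=\max\Big\{\Big\|\sum_{c\in[M]}(W_{ac}-W_{bc})\Big\|_\infty,\ \max_{c\in[M]\setminus\{a,b\}}\|W_{ac}-W_{bc}\|_\infty\Big\}.
\]
Call the background \emph{good} if $|o_a-o_b|\ge H\Delta_{ab}$ for all distinct $a,b\in S$. We claim that it is good with probability at least $1-1/J$.

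Fix a pair with $\Delta_{ab}>0$ and condition on $a,b\in S$. We have
\[
o_a-o_b=W_{a0}-W_{b0}+\Big\langle\sum_{c\in[M]}(W_{ac}-W_{bc}),z\Big\rangle-\sum_{c\notin S}\ip{W_{ac}-W_{bc},\xi_c}.
\]
If the first term in the definition of $\Delta_{ab}$ attains the maximum, some coordinate of $z$ has coefficient $\pm\Delta_{ab}$ in this expression. Otherwise, fix a label $c$ attaining the maximum. Except with probability at most $\sigma/M$ we have $c\notin S$, and then some coordinate of $\xi_c$ has coefficient $\pm\Delta_{ab}$. In either case, fix $S$ and all other coordinates. At most $2H$ of the $K$ values of the remaining coordinate give $|o_a-o_b|<H\Delta_{ab}$. So the pair violates goodness with conditional probability at most $\sigma/M+2H/K=2/(\sigma^2J)$. The probabilities $\Pr[a,b\in S]$ sum to $\binom\sigma2$ over unordered pairs, and the claim follows.

\emph{Step 2: a normal form.} Fix a good background for the rest of the proof. Let $T$ consist of $m$ labels of $S$ with the largest offsets, and let $a_0$ have the smallest offset in $T$. Put $\beta_a=o_a-o_{a_0}$. Thus $\beta_a\ge0$ on $T$ and $\beta_a\le0$ on $S\setminus T$.

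We claim that there is $\lambda\in\R^{D+1}$, depending only on $W$ and the background, with the following property. For every test, scale and choice of roles, after subtracting a common number from all scores,
\begin{equation}\label{eq:normal}
\big|\,s_a-\beta_a-\theta\ip{\lambda,r_a}\,\big|\le|\beta_a|/2\qquad\text{for all }a\in S.
\end{equation}
Let $U_{ac}=W_{ac}-W_{a_0c}$. For $a\in S\setminus\{a_0\}$ we have $s_a-s_{a_0}=\beta_a+\theta\sum_c\ip{U_{ac},r_c}$, and
\[
\sum_c\ip{U_{ac},r_c}=\ip{-U_{aa_0},r_a-r_{a_0}}+\sum_{c\notin\{a,a_0\}}\ip{U_{ac},r_c-r_a}+\Big\langle\sum_cU_{ac},r_a\Big\rangle .
\]
Since $\|r_c\|_1\le B$, the last two terms have total magnitude at most $(2M-3)B\Delta_{aa_0}\le(2M-3)B|\beta_a|/H$.

Choose $a_1\in S\setminus\{a_0\}$ minimizing $|\beta_{a_1}|$, and set $\lambda=-U_{a_1a_0}$. For $a\in S\setminus\{a_0,a_1\}$,
\[
\|U_{aa_0}+\lambda\|_\infty=\|W_{aa_0}-W_{a_1a_0}\|_\infty\le\Delta_{aa_1}\le\frac{|\beta_a-\beta_{a_1}|}H\le\frac{2|\beta_a|}H .
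\]
So replacing $-U_{aa_0}$ by $\lambda$ changes the first term by at most $4B|\beta_a|/H$. For all $a\in S$, trivially so for $a=a_0$, we obtain
\[
\big|s_a-s_{a_0}-\beta_a-\theta\ip{\lambda,r_a-r_{a_0}}\big|\le\frac{\Gamma^J(2M+1)B}H|\beta_a|\le\frac{|\beta_a|}2 .
\]
Subtracting $s_{a_0}-\theta\ip{\lambda,r_{a_0}}$ from all scores gives \eqref{eq:normal}. We use these shifted scores below.

\emph{Step 3: a correct label has a negligible offset.} We will use the following observation twice.
\begin{quote}
$(\ast)$ Let a set $V\subseteq S$ with $|V|\ge m$ and a function $u\in\{0,u_1,\dots,u_R\}$ be fixed before the roles are drawn. Except with probability at most $1/J$, at least $\ell$ labels $a\in V\setminus\{y\}$ have $r_a=u$.
\end{quote}
Indeed, given $y,c_1,\dots,c_G$, at least $\ell(R+1)J$ labels of $V$ remain. Each independently receives $u$ with probability at least $1/(R+1)$. Now apply \eqref{eq:bin} with $\ell(R+1)J$ trials and $\alpha=1/(R+1)$.

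Let $\lambda_0$ be the first coordinate of $\lambda$, so that $\ip{\lambda,r_y}=\lambda_0$. Each of the following events has probability at most $1/J$.
\begin{itemize}
\item[(a)] $y\in T$. This has probability $m/\sigma$.
\item[(b)] Fewer than $\ell$ labels $a\in T\setminus\{y\}$ have $r_a=0$. This is covered by $(\ast)$.
\item[(c)] $\lambda_0>0$ and $\kappa\theta\lambda_0/3<|\beta_y|<2\theta\lambda_0$. For each $y$ this holds for at most one of the $J$ scales, because $\Gamma\ge6/\kappa$.
\end{itemize}
Suppose none of them occurs and $\err_\ell(s,y)=0$. Since (b) fails, \eqref{eq:normal} shows that $\ell$ labels other than $y$ have nonnegative scores, so $s_y>0$. Since (a) fails, $\beta_y\le0$, so $s_y\le\theta\lambda_0-|\beta_y|/2$. Hence $\lambda_0>0$ and $|\beta_y|<2\theta\lambda_0$. Since (c) fails, $y$ belongs to
\[
Y=\{a\in S:\ |\beta_a|\le\kappa\theta\lambda_0/3\}.
\]
In particular, if $\lambda_0\le0$, the accuracy on this background is at most $3/J$. We assume from now on that $\lambda_0>0$.

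\emph{Step 4: the test decides the order within $Y$.} Write $\lambda=\lambda_0(1,p)$. The point $p$ is determined by $W$ and the background, so it is independent of $\tau$. Fix a scale $\theta$ and a test $\tau$ that $p$ does not $(h,\kappa)$-pass. This fixes $Y$, and only the roles remain random. If $a,y\in Y$ and $r_a(p)\ge1+\kappa$, then by \eqref{eq:normal},
\begin{equation}\label{eq:beat}
s_a-s_y\ge\kappa\theta\lambda_0-\tfrac32(|\beta_a|+|\beta_y|)\ge0 .
\end{equation}
We bound the probability of the event $E$ that $y\in Y$ and $\err_\ell(s,y)=0$. There are two cases.

Suppose some guard has $u_i(p)\ge1+\kappa$. If $|Y|<m$, then $\Pr[E]\le m/\sigma\le1/J$. If $|Y|\ge m$, then $(\ast)$ with $V=Y$ and $u=u_i$, together with \eqref{eq:beat}, gives $\Pr[E]\le1/J$.

Otherwise, we can fix $h$ rivals with $v_j(p)\ge1+\kappa$. By \eqref{eq:beat}, $E$ requires that $y\in Y$ and that fewer than $\ell$ of the labels carrying these rivals lie in $Y$. These $h+1$ labels are drawn from $S$ without replacement. Drawing them with replacement changes any probability by at most $\binom{h+1}2/\sigma\le1/J$. With $\alpha=|Y|/\sigma$, we get
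\[
\Pr[E]\le\alpha\Pr[\Bin(h,\alpha)<\ell]+1/J\le A(\ell,h)+1/J .
\]

To finish, add $1/J$ for backgrounds that are not good, $3/J$ for events (a)--(c), and the probability that $p$ passes $\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Fix a 3-CNF formula in variables $b_1,\dots,b_n$, an integer $h\ge1$, and a prime $q$ with $4nh^2\le q\le8nh^2$. A \emph{probe} is one of the symbols $b_j$, for $j\in[n]$, or $F_{j,\rho}$, for $0\le j\le n$ and $\rho\in\F_q$. Its \emph{level} is $j$. Probes of level at most $j$ are evaluated on strings $b\in\{0,1\}^j$, using
\[
F_{j,\rho}(b)=\sum_{i\le j}b_i\rho^{i-1}\in\F_q .
\]
Introduce a variable $p_I(\omega)$ for each set $I$ of at most four probes and each $\omega\in\F_q^I$. Let $\mathcal L$ be the linear system stating that the $p_I$ are probability distributions, that $p_{I'}$ is the marginal of $p_I$ whenever $I'\subset I$, and that $p_I(\omega)=0$ whenever $\omega$ violates one of the following conditions whose probes all lie in $I$:
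\[
b_j\in\{0,1\},\qquad F_{0,\rho}=0,\qquad F_{j,\rho}=F_{j-1,\rho}+b_j\rho^{j-1},\qquad\text{a clause of the formula.}
\]
The system has size $\mathrm{poly}(n,h)$, and its coefficients lie in $\{0,\pm1\}$. A satisfying assignment gives a solution in which every $p_I$ is a point mass.

\begin{lemma}\label{lem:hash}
Suppose the formula is unsatisfiable and $p$ solves $\mathcal L$. Then for some $j\in[n]$ and at least half of all $\rho\in\F_q$, the support of $p_{\{F_{j,\rho}\}}$ has more than $h$ elements.
\end{lemma}
\begin{proof}
Suppose instead that at every level $j\in[n]$, more than $q/2\ge2nh^2$ values of $\rho$ give support size at most $h$. We construct a satisfying assignment.

Every tuple of at most four probes, with repetitions allowed, has a support under $p$. Deleting an entry projects this support onto the support of the shorter tuple. Say that $X\subseteq\{0,1\}^j$ \emph{explains} a tuple of probes of level at most $j$ if its support is exactly the set of values it takes on $X$.

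We use the following gluing rule. Suppose a tuple $\Phi$ is injective on $X$, and $X$ explains each of $(\Phi,f_1),\dots,(\Phi,f_i)$. Then $X$ explains $(\Phi,f_1,\dots,f_i)$, provided this has at most four entries. Indeed, every supported value of $\Phi$ is $\Phi(b)$ for a unique $b\in X$. It extends to a supported value of the long tuple, and the other entries are forced to be $f_1(b),\dots,f_i(b)$.

By induction on $j$, we find a nonempty $X_j\subseteq\{0,1\}^j$ with $|X_j|\le h$ that explains all pairs of probes of level at most $j$, together with a probe $\phi_j$ of level $j$ that is injective on $X_j$. For $j=0$, take the empty string and $\phi_0=F_{0,0}$. For $j\ge1$, let $\Phi=(\phi_{j-1},b_j)$ and
\[
X_j=\{(b,\beta):\ b\in X_{j-1},\ (\phi_{j-1}(b),\beta)\text{ is in the support of }\Phi\}.
\]
Then $X_j$ is nonempty, $|X_j|\le2h$, $\Phi$ is injective on $X_j$, and $X_j$ explains $\Phi$.

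Moreover, $X_j$ explains $(\Phi,f)$ for every probe $f$ of level at most $j$. If $f$ has level below $j$, its value is forced by that of $\phi_{j-1}$, because $X_{j-1}$ explains $(\phi_{j-1},f)$. The case $f=b_j$ is immediate. For $f=F_{j,\rho}$, apply the recurrence within the tuple $(\phi_{j-1},b_j,F_{j-1,\rho},F_{j,\rho})$. By gluing and projecting, $X_j$ explains all pairs of level at most $j$.

Two distinct strings collide under $F_{j,\rho}$ for at most $n-1$ values of $\rho$. So $F_{j,\rho}$ fails to be injective on $X_j$ for at most $\binom{2h}2(n-1)<2nh^2$ values of $\rho$. Hence some $\phi_j=F_{j,\rho}$ is injective on $X_j$ and has support size at most $h$. Since $X_j$ explains $\phi_j$, we get $|X_j|\le h$. This completes the induction.

Finally, gluing with $\Phi=(\phi_n)$ shows that $X_n$ explains the variables of each clause. Every string in $X_n$ therefore satisfies the formula, a contradiction.
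\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $k\ge2$, $\ell\ge1$ and $0<\varepsilon<1$ be given, and put $h=\lceil\ell/\varepsilon\rceil$. Let $D$ be the number of variables of $\mathcal L$, and let $\eta=1/(D+1)!$. Write $\mathcal L$ as a list of inequalities $L_i(p)\le0$.

The guards of every test are the functions $(2/\eta)L_i$. For the rivals, draw $k-1$ independent uniform pairs $(j,\rho)\in[n]\times\F_q$. For each pair, include the $q$ functions $(2/\eta)\,p_{\{F_{j,\rho}\}}(\omega)$, $\omega\in\F_q$. Apply Lemma~\ref{lem:transfer} with $\kappa=1$ and $J=\lceil5/\varepsilon\rceil$, and draw a sample as in Lemma~\ref{lem:vc}. This takes time $(nk\ell/\varepsilon)^{O(1)}$, with an absolute constant in the exponent. A satisfying assignment gives a point that $(k,2/\eta)$-obeys every test, so in that case the sample is top-$k$ separable.

Suppose the formula is unsatisfiable, and let $p$ be a point at which all guards are below $2$; other points pass no test. Add to $\mathcal L$ the inequality $p'_I(\omega)\le0$ for every variable with $p_I(\omega)<\eta$. Consider the linear program in $(p',t)$ that minimizes $t\ge0$, subject to every inequality of the enlarged system being violated by at most $t$. The point $p$ shows that the optimum is below $\eta$. The constraints include $t\ge0$ and $p'_I(\omega)\ge-t$ for all variables, so the optimum is attained at a vertex. By Cramer's rule, it is either $0$ or at least $1/(D+1)!$. It is therefore $0$, and $\mathcal L$ has an exact solution supported on the variables where $p_I(\omega)\ge\eta$.

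By Lemma~\ref{lem:hash}, at least a $1/(2n)$ fraction of the pairs $(j,\rho)$ thus contribute more than $h$ rivals of value at least $2$ at $p$. So $p$ passes with probability at most $(1-\frac1{2n})^{k-1}$. Also, $A(\ell,h)\le\varepsilon$ by \eqref{eq:bin}. Hence, with probability at least $2/3$, every $W$ has empirical accuracy
\begin{equation}\label{eq:final}
\acc_\ell(W)\le\Big(1-\frac1{2n}\Big)^{k-1}+3\varepsilon .
\end{equation}

Take $\ell=n^a$ for an integer $a\ge\max\{3,3/\delta\}$, $\varepsilon=1/(6\ell)$, and $k\in\{2,n^2+1\}$. For large $n$ we have $n,k\le\ell$, so $\ell<M\le N\le\ell^{1/c}$ for an absolute constant $c>0$. It follows that $n^3\le N^\delta\le N^c\le\ell$.

For $k=2$, the bound \eqref{eq:final} is below $1-n^{-3}\le1-N^{-\delta}$. For $k=n^2+1$, it is at most $e^{-n/2}+1/(2\ell)<1/\ell\le N^{-c}$, and top-$k$ separability implies top-$\lfloor N^\delta\rfloor$ separability. Since $\acc_{\lfloor N^c\rfloor}\le\acc_\ell$, an algorithm for either task would decide satisfiability with bounded error in polynomial time, and so $\NP=\RP$.
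\end{proof}

\end{document}
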